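# Retaining the AUC of a Kernel Semi-Supervised Ranker Can Take Exponentially Many Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for semi-supervised AUC optimization are expensive, and random Fourier features are a standard way to accelerate them. The algorithm QSG-S2AUC of Shi et al. approaches the exact kernel solution with pointwise squared error $O(1/t)$, and has a similar AUC in experiments. We show that this guarantee cannot be improved to a polynomial guarantee on the AUC, for this algorithm or for any other that combines the same features linearly. Our example is a mixture of polynomially many unit Gaussians with centers on a line in $\mathbb R^d$. The exact Gaussian kernel solution attains AUC $1-o(1)$ from polynomially many labels. Yet every linear combination of $\exp(c(d/\log d)^{1/4})$ random Fourier features has AUC at most $0.51$, at every bandwidth and with unrestricted coefficients. The exponent is optimal for this example up to a constant factor. A second example raises the bound to $\exp(cd)$ and extends it to all rapidly decaying radial kernels.

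## 1 Introduction

Many ranking tasks come with few labels and a large supply of unlabeled instances. Success is usually measured by the area under the ROC curve (AUC). Sakai et al. [2018] and Xie and Li [2018] designed AUC objectives that use the unlabeled instances, and the latter objective needs no class prior. With a kernel, their methods take cubic time in the sample size.

Shi et al. [2019] proposed QSG-S2AUC to reduce this cost. Following the doubly stochastic gradient method [Dai et al., 2014], it replaces the kernel by fresh random Fourier features (RFF) at each step. They proved that the iterate $f_{t+1}$ and the exact solution $f^*$ satisfy
$$\mathbb E|f_{t+1}(x)-f^*(x)|^2=O(1/t),\tag{1}$$
with a constant independent of the dimension and the sample size. They also observed test AUCs close to those of exact kernel solvers.

The natural improvement of (1) would turn this observation into a theorem: polynomially many iterations should recover the AUC of $f^*$. This does not follow from (1), because very small scores can carry a perfect ordering. But small scores do not refute it either. A user can retune the bandwidth, change the loss or use enormous coefficients, and can thereby rank well without approximating $f^*$. A lower bound has to exclude all these options.

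We exclude them by bounding the whole ROC curve of every function in the span of the features. Table 1 compares the result with earlier lower bounds.

| Reference | Criterion | Coefficients | Features needed | Also limits exact kernel methods |
|---|---|---|---|---|
| Avron et al. [2017] | Spectral error | — | Polynomial | No |
| Yehudai and Shamir [2019] | Square loss | Bounded | $e^{\Omega(d)}$ | Yes |
| Kamath et al. [2020] | Square loss | Arbitrary | $e^{\Omega(d)}$ | Yes |
| Theorems 1 and 2 | AUC above $1/2+\varepsilon$ | Arbitrary | $e^{\Theta((d/\log d)^{1/4})}$ | No |
| Theorem 3 | AUC above $1/2+\varepsilon$ | Arbitrary | $e^{\Omega(d)}$ | No |

*Table 1: Lower bounds for random features in dimension $d$.*

**Contributions.**

1. We give an explicit Gaussian mixture that the exact semi-supervised solution ranks almost perfectly, for every weight on the unlabeled data.
2. We determine, up to a constant in the exponent, how many Gaussian RFF are needed to beat chance on this mixture when the bandwidth and coefficients are chosen optimally.
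3. We prove an $e^{\Omega(d)}$ separation between each rapidly decaying radial kernel and its own random features.

## 2 Related Works

### 2.1 Kernel Approximation

RFF were introduced by Rahimi and Recht [2007]. Their learning guarantees depend on the norm or regularity of a good predictor [Rudi and Rosasco, 2017]. For classification error, Yashima et al. [2021] give a sufficient feature count that depends on the norm of the optimal score and its distance from zero. Our examples show that such quantities cannot be replaced by the number of samples the exact method needs. Yang et al. [2012] identified advantages of the Nyström method over RFF, and Avron et al. [2017] proved lower bounds for approximating the Gram matrix. These gaps are polynomial.

### 2.2 Lower Bounds for Random Features

Yehudai and Shamir [2019] and Kamath et al. [2020] prove exponential lower bounds under the square loss. Mei et al. [2022] give sharp square loss results for polynomially many features. These limitations are shared by exact kernel methods. Barzilai [2026] studies a separation between learned and fixed features, whereas we compare one fixed kernel with its Monte Carlo approximation.

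A large square loss does not imply a poor ranking. Kamath et al. [2020] note that extending their general method to the 0-1 loss would settle an open question in circuit complexity. We avoid this obstacle by using the analytic structure of Fourier features. We know of no earlier superpolynomial separation in AUC or classification error between a kernel machine and the full span of its RFF.

Several ingredients come from earlier work. Mixtures arranged along a line are standard hard instances [Diakonikolas et al., 2017]. Separation of order $d^{1/4}$ is the familiar threshold for clustering by distances [Arora and Kannan, 2001]. Counting oscillations to bound classification error appears in Telgarsky [2016]. Lemma 5 is a form of the classical Jensen and Cartan estimates [Levin, 1996].

## 3 Preliminaries

### 3.1 Supervised AUC Optimization

Let $x^+\sim p^+$ and $x^-\sim p^-$ be independent instances of the two classes. Define
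$$\mathrm{AUC}(f)=\Pr[f(x^+)>f(x^-)]+\tfrac12\Pr[f(x^+)=f(x^-)],$$
$$\mathrm{KS}(f)=\sup_\tau\big|\Pr[f(x^+)\le\tau]-\Pr[f(x^-)\le\tau]\big|.$$
Thus $\mathrm{KS}(f)$ is the largest vertical distance of the ROC curve from the diagonal. Replacing $x^-$ by an independent copy of $x^+$ gives AUC $1/2$, so
$$|\mathrm{AUC}(f)-\tfrac12|\le \mathrm{KS}(f).\tag{2}$$
Also, every thresholding of $f$ has balanced error at least $(1-\mathrm{KS}(f))/2$.

### 3.2 Semi-Supervised AUC Optimization

Let $D_p$ and $D_n$ each consist of $n$ independent samples, from $p^+$ and $p^-$ respectively. Write $y_x=\pm1$ for the label of $x$. The unlabeled distribution $p$ is a mixture of $p^+$ and $p^-$ with any class prior. The objective of Xie and Li [2018] and Shi et al. [2019] is
$$\begin{aligned}\mathcal L(f)={}&\gamma\,\mathbb E\,l(f(x^p)-f(x^n))+\tfrac\lambda2\|f\|_{\mathcal H}^2\\&+(1-\gamma)\Big(\mathbb E\,l(f(x^p)-f(x^u))+\mathbb E\,l(f(x^u)-f(x^n))-\tfrac12\Big).\end{aligned}\tag{3}$$
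Here $x^p,x^n$ are uniform on $D_p,D_n$, and $x^u\sim p$. The space $\mathcal H$ is the reproducing kernel Hilbert space of a kernel $k$. We fix a convex loss $l$, any $\lambda>0$ and any $\gamma\in[0,1]$, and write $f^*$ for the minimizer.

### 3.3 Random Fourier Features

For a set $\Omega=\{\omega_1,\dots,\omega_m\}$ of nonzero frequencies, define its span and coherence by
$$V(\Omega)=\operatorname{span}\{1,\ \cos(\omega_j\cdot x),\ \sin(\omega_j\cdot x):j\le m\},\qquad \mu(\Omega)=\max_{j\ne j'}\frac{|\omega_j\cdot\omega_{j'}|}{\|\omega_j\|\|\omega_{j'}\|}.$$
RFF draws the frequencies independently from the spectral density of $k$. For the Gaussian kernel $e^{-\sigma\|x-x'\|^2}$ this density is $N(0,2\sigma I_d)$. Changing the bandwidth replaces $\Omega$ by $s\Omega$ for some $s>0$.

After $t$ iterations with $D$ frequencies each, the output of QSG-S2AUC lies in $V(\Omega)$ with $m=Dt$. Our lower bounds use no other property of the algorithm.

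## 4 The Alternating Gaussian Mixture

Throughout, $d$ is sufficiently large, logarithms are natural, and $C$ denotes absolute constants. Set
$$K=d^3,\qquad n=d^4,\qquad 10(d\log d)^{1/4}\le\Delta\le\frac{\sqrt d}{\log d},\qquad \Gamma=\frac{\sqrt d}{\Delta}.$$
For $i=1,\dots,2K$, component $i$ is $N(i\Delta e_1,I_d)$. Let $p^+$ be the uniform mixture of the even components and $p^-$ that of the odd ones. The parameter $\Gamma$ ranges from $\log d$ to $(d/\log d)^{1/4}/10$.

Squared distances within a component fluctuate by about $\sqrt d$, which is less than $\Delta^2$. An exact kernel can therefore recognize labeled points from the same component.

Random features face a conflict. A frequency of length about $\sqrt{\log m}$ or more has its phase scrambled by the Gaussian noise. Among $m$ shorter frequencies with random directions, the first coordinate is $O(\log m/\sqrt d)$. To follow the labels it must be of order $1/\Delta$, which suggests that $\log m$ must be of order $\Gamma$. The next section makes this precise, allowing for cancellation among features with arbitrary coefficients.

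## 5 Lower Bound Analysis

The lower bounds need no assumption on the loss. For the exact solution we use either of the following. In both cases we write $a=-l'(0)$.

**Assumption 1** (Smooth loss). The loss is convex, $l'$ is Lipschitz, and $l'(0)<0$.

**Assumption 2** (Hinge-type loss). The loss is convex and Lipschitz, and is affine with negative slope near $0$.

Assumption 1 covers the logistic loss and the square loss used in the experiments of Shi et al. Assumption 2 covers the hinge loss. The smoothed hinge loss satisfies both.

We first treat long and short frequencies on the mixture of Section 4. Both lemmas are deterministic. The proofs of all results are in the Appendix.

**Lemma 1** (Long frequencies). *For every $\varepsilon>0$ there is an integer $q=q(\varepsilon)\ge1$ with the following property. If $\mu(\Omega)\le 1/(2q)$ and $\min_j\|\omega_j\|^2\ge4q\log(2m)$, then $\mathrm{KS}(f)\le\varepsilon$ for all $f\in V(\Omega)$.*

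**Lemma 2** (Short frequencies). *Suppose that $m\le2^d$, $\mu(\Omega)\le1/2$ and $\max_j\|\omega_j\|\le d$. Let $W=\max_j|\omega_j\cdot e_1|$. Then all $f\in V(\Omega)$ satisfy*
$$\mathrm{KS}(f)\le 6\Delta W+Cd^{-1/2}.$$

**Remark 1.** Lemma 2 allows arbitrarily small frequencies, and its coherence condition is essential. Combinations of $O(K)$ tiny frequencies parallel to $e_1$ approximate any polynomial of degree $2K$ in $x_1$ on a bounded set, and so can follow the labels.

The next two theorems give the separation.

**Theorem 1** (The exact solution succeeds). *Under Assumption 1 or 2, use the Gaussian kernel with $\sqrt{(\log d)/d}\le\sigma\le1/40$. Then*
$$\mathbb E\,\mathrm{AUC}(f^*)\ge1-O(d^{-2}).$$
*The same holds if $p$ in (3) is replaced by the empirical distribution of $n$ unlabeled samples.*

**Theorem 2** (Number of features needed). *Let $\Omega$ consist of $m$ independent $N(0,I_d)$ vectors.*

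*(a) For every $\varepsilon\in(0,1)$ there is $c>0$ such that, if $m\le e^{c\Gamma}$, then with probability $1-o(1)$,*
$$\sup_{s>0}\ \sup_{f\in V(s\Omega)}\mathrm{KS}(f)\le\varepsilon.$$

*(b) If $m\ge e^{20\Gamma}$, there are a scale $s$ and a choice of $f\in V(s\Omega)$ with $\mathbb E\,\mathrm{AUC}(f)\ge1-O(d^{-2})$.*

**Remark 2.** Take the smallest $\Delta$. By (2), with probability $1-o(1)$, QSG-S2AUC has AUC at most $1/2+\varepsilon$ until
$$Dt\ge\exp\big(\Omega_\varepsilon((d/\log d)^{1/4})\big).$$
This holds for every loss, step size, $\lambda$, $\gamma$ and bandwidth, even if they are chosen after seeing the features and unlimited labeled data. Hence no bound of the form
$$\mathbb E[\mathrm{AUC}(f^*)-\mathrm{AUC}(f_t)]\le\mathrm{poly}(d,n,1/\lambda)\,t^{-\beta},\qquad\beta>0,$$
is possible. Selecting or reweighting features from a pool of size $e^{c\Gamma}$ does not help. In contrast, with the square loss and $n$ unlabeled samples, the exact solution comes from a linear system of order $3n$.

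**Remark 3.** The proof of (1) compares $f_t$ with an auxiliary iterate $h_t$ that uses the same data and loss derivatives, but the exact kernel. These two iterates can have very different AUCs within one run. Take a smoothed hinge loss with slope $-1$ on $(-\infty,1/2]$, $\lambda\ge8$, step size $1/(\lambda t)$ and $\sigma$ as in Theorem 1. All assumptions of Shi et al. hold. For $t\ge d^5$ we have $\mathbb E\,\mathrm{AUC}(h_{t+1})\ge1-O(d^{-2})$ (Appendix A.3), while Remark 2 applies to $f_{t+1}$. This is consistent with (1), since typical test scores of $f^*$ are $e^{-\Omega(\sigma d)}$.

Finally, we consider other kernels. Call $k(x,x')=\kappa(\|x-x'\|)$ *rapidly decaying* if it has a spectral probability density, $\kappa$ is positive and nonincreasing, and $\kappa(br)/\kappa(r)\to0$ as $r\to\infty$ for every $b>1$. Examples are the Gaussian, exponential and Matérn kernels and their finite mixtures. Write $k_s(x,x')=\kappa(s\|x-x'\|)$.

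**Theorem 3** (Fully exponential separation). *Fix $\varepsilon\in(0,1)$ and a loss satisfying Assumption 2. There is $c=c(\varepsilon)>0$ such that the following holds for all large $d$ and every rapidly decaying kernel on $\mathbb R^d$. There are class distributions $p^\pm$, each a uniform mixture of $\lceil2/\varepsilon\rceil d^3$ spherical Gaussians, for which:*

*(a) With $n=d^4$ labels per class and all sufficiently large $s$, the exact solution for $k_s$ has $\mathbb E\,\mathrm{AUC}(f^*)\ge1-O(d^{-2})$.*

*(b) If $\Omega$ consists of $m\le e^{cd}$ independent frequencies of $k$, then with probability $1-o(1)$ we have $\mathrm{KS}(f)\le\varepsilon$ for all $s>0$ and all $f\in V(s\Omega)$.*

## 6 Conclusion

The pointwise $O(1/t)$ rate of QSG-S2AUC has no polynomial counterpart for the AUC. On simple Gaussian mixtures, the exact solution ranks almost perfectly while the entire span of exponentially many random features stays near chance. A polynomial AUC guarantee therefore needs a further assumption, such as a lower bound on typical score gaps relative to $\|f^*\|_{\mathcal H}$.

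Our results are asymptotic in $d$ and do not contradict the benchmark results of Shi et al. The distribution in Theorem 3 depends on the kernel family. We leave open whether the single mixture of Section 4 defeats every rotation-invariant frequency distribution.

## A Detailed Proofs

Below, $z\sim N(0,I_d)$, and $x_\perp$ denotes the last $d-1$ coordinates of $x$.

### A.1 Proof of Lemma 1

Constant functions have $\mathrm{KS}=0$. Otherwise, shift and rescale $f$ so that
$$f(x)=\sum_j a_j\cos(\omega_j\cdot x+b_j),\qquad a_j\ge0,\quad\sum_ja_j^2=1.$$
On any component, the score has the law of $Y=\sum_ja_j\cos(\omega_j\cdot z+b_j')$, where only the phases $b'_j$ depend on the component. Let $U=\sum_ja_j\cos\theta_j$, with independent uniform angles $\theta_j$. It suffices to show that the distribution functions of $Y$ and $U$ differ by at most $\varepsilon/2$.

Let $r\le q$. Expand $Y^r$ into exponentials with frequencies $\sum_j\nu_j\omega_j$, where $\nu\in\mathbb Z^m$ and $\|\nu\|_1\le r$. The absolute values of the coefficients sum to at most $(\sum_ja_j)^r\le m^{q/2}$. In the terms with $\nu=0$ the phases cancel, and these terms sum to $\mathbb EU^r$. A nonzero $\nu$ has at most $q$ nonzero entries, so
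$$\Big\|\sum_j\nu_j\omega_j\Big\|^2\ge(1-q\mu(\Omega))\sum_j\nu_j^2\|\omega_j\|^2\ge2q\log(2m).$$
The corresponding exponential has Gaussian expectation at most $(2m)^{-q}$. Therefore
$$|\mathbb EY^r-\mathbb EU^r|\le2^{-q}\qquad(1\le r\le q).\tag{4}$$

We claim that (4) gives the required closeness once $q$ is large, uniformly in $m$ and $(a_j)$. If not, there are pairs $(Y_q,U_q)$, along a sequence $q\to\infty$, that satisfy (4) and whose distribution functions differ by more than $\varepsilon/2$.

We have $\mathbb Ee^{tU_q}\le e^{t^2/2}$ for all real $t$. Hence a subsequence of $U_q$ converges in law and in all moments to a variable $U_\infty$ whose law is determined by its moments. By (4) and the method of moments, $Y_q$ also converges in law to $U_\infty$.

Pass to a further subsequence on which the largest amplitude $a_j$ tends to a limit $a_*$. If $a_*=0$, Lindeberg's theorem gives $U_\infty\sim N(0,1/2)$. If $a_*>0$, then $U_\infty$ is distributed as $a_*\cos\theta$ plus an independent variable. In both cases its distribution function is continuous. Both sequences of distribution functions then converge to it uniformly, a contradiction. ∎

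### A.2 Proof of Lemma 2

We first limit the effect of cancellation. For $g\in V(\Omega)$ let $\|g\|_\circ$ be the maximum of $|g|$ on the real ball $\|x\|\le1/d$. For $x\in\mathbb C^d$ let $I(x)=\max_j|\operatorname{Im}(\omega_j\cdot x)|$.

**Lemma 4** (Growth). *Under the hypotheses of Lemma 2, all $g\in V(\Omega)$ and all $x\in\mathbb C^d$ with $\|x\|\le d^4$ satisfy*
$$|g(x)|\le\|g\|_\circ\, e^{Cd^2+I(x)}.$$

*Proof.* Write $g=c_0+\sum_j(\alpha_j\cos(\omega_j\cdot x)+\beta_j\sin(\omega_j\cdot x))$ and set $N=d+2$. Let $P_r$ be the homogeneous part of degree $r$ in the Taylor series of $g$ at $0$. Put
$$P=\sum_{r\le N}P_r,\qquad S=\max_{r\le N}\ \max_{v\in\mathbb R^d,\,\|v\|=1}|P_r(v)|.$$

For $r\in\{N-1,N\}$ we have $P_r(x)=\pm\frac1{r!}\sum_jc_{j,r}(\omega_j\cdot x)^r$, where $c_{j,r}$ is $\alpha_j$ for even $r$ and $\beta_j$ for odd $r$. Let $b_{j,r}=|c_{j,r}|\|\omega_j\|^r/r!$. Evaluate $P_r$ at $\omega_j/\|\omega_j\|$ for the $j$ maximizing $b_{j,r}$. The coherence bound gives
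$$S\ge(1-m2^{-r})\max_jb_{j,r}\ge\tfrac12\max_jb_{j,r}.$$
Of $\cos\zeta$ and $\sin\zeta$, the one with the parity of $r$ differs from its degree $N$ Taylor polynomial by at most $|\zeta|^{r+2}e^{|\operatorname{Im}\zeta|}/(r+2)!$. Since $\|\omega_j\|\le d$, it follows that
$$|g(x)-P(x)|\le2Smd^2\big(\|x\|^{N+1}+\|x\|^{N+2}\big)e^{I(x)}.\tag{5}$$

We use Bernstein's growth inequality in the following form. A polynomial of degree at most $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^r\le3^r$ on the complex unit disc. By Cauchy's estimate, its coefficients obey the same bound.

Let $\rho=3^{-N}/(8md^2)$. Applying this fact to $w\mapsto P(w\rho v)$ for real unit vectors $v$ shows that $|P|$ reaches $(\rho/3)^NS$ on the real ball of radius $\rho$. On that ball, (5) is at most $4Smd^2\rho^{N+1}=\frac12(\rho/3)^NS$. Thus
$$\|g\|_\circ\ge\tfrac12(\rho/3)^NS\ge e^{-Cd^2}S.\tag{6}$$

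For complex $x$, apply the same fact to $w\mapsto P_r(\operatorname{Re}x+w\operatorname{Im}x)$ and evaluate at the imaginary unit. This gives $|P_r(x)|\le S(6\|x\|)^r$ for $r\le N$. Together with (5), we obtain $|g(x)|\le Se^{Cd\log d+I(x)}$ for $\|x\|\le d^4$. Now use (6). ∎

**Lemma 5** (Zeros and small values). *Let $\varphi$ be entire, with $\varphi(0)\neq0$ and $|\varphi(w)|\le e^A|\varphi(0)|$ for $|w|\le2T$. Then $\varphi$ has at most $A/\log2$ zeros in $|w|\le T$, and*
$$\int_0^{T/2}\log^+\left|\frac{\varphi(0)}{\varphi(s)}\right|ds\le4AT.$$

*Proof.* The zero count is Jensen's formula. Normalize $|\varphi(0)|=1$. List the zeros $w_j$ in $|w|\le T$ with multiplicity, and put $\psi(w)=\varphi(w)/\prod_j((w-w_j)/T)$.

Each factor has modulus at least $1$ on $|w|=2T$ and at most $1$ at the origin. Hence $|\psi|\le e^A$ on $|w|\le2T$, and $|\psi(0)|\ge1$. The function $A-\log|\psi|$ is nonnegative and harmonic in $|w|<T$, and is at most $A$ at $0$. By Harnack's inequality it is at most $3A$ on $|w|\le T/2$. So for $0\le s\le T/2$,
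$$\log^+\frac1{|\varphi(s)|}\le2A+\sum_j\log^+\frac{T}{|s-w_j|}.$$
Each summand has integral at most $2T$ over the real line. The total is at most $AT+2AT/\log2\le4AT$. ∎

*Proof of Lemma 2.* Let $g=\partial f/\partial x_1\in V(\Omega)$. If $g\equiv0$, then $f$ has the same law on all components. Otherwise rescale so that $\|g\|_\circ=1$, and choose $x_0$ with $\|x_0\|\le1/d$ and $|g(x_0)|=1$. Put $\tilde z=x_0+z$ and $E=\{\|z\|\le2\sqrt d\}$.

For each real unit vector $v$, apply Lemma 5 to $w\mapsto g(x_0+wv)$ with $T=4\sqrt d$. Here $I\le8d^{3/2}$, so Lemma 4 allows $A=Cd^2$. The length $\|z\|$ is independent of the direction of $z$, and its density is bounded by an absolute constant. Integrating along rays gives
$$\mathbb E\Big[\mathbf 1_E\log^+\frac1{|g(\tilde z)|}\Big]\le Cd^{5/2}.\tag{7}$$

Next, on $E$, apply Lemma 5 to $w\mapsto g(\tilde z+we_1)$ with $T=2K\Delta$. Almost surely $g(\tilde z)\ne0$. For $|w|\le2T$, the argument has norm at most $d^4$, and $I\le4K\Delta W$. The number $Z$ of zeros in $[0,2K\Delta]$ therefore satisfies
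$$Z\log2\le Cd^2+4K\Delta W+\log^+\frac1{|g(\tilde z)|}.\tag{8}$$

Fix a threshold $\tau$. Call $i\in\{1,\dots,K\}$ split if exactly one of $f(\tilde z+(2i-1)\Delta e_1)$ and $f(\tilde z+2i\Delta e_1)$ is at most $\tau$. A split index yields a solution of $f(\tilde z+se_1)=\tau$ with $s\in[(2i-1)\Delta,2i\Delta]$. These intervals are disjoint, so Rolle's theorem allows at most $Z+1$ split indices.

The laws of $z$ and $\tilde z$ are within $1/d$ in total variation. Hence
$$\mathrm{KS}(f)\le\frac{\mathbb E[\mathbf 1_E(Z+1)]}{K}+\Pr(E^c)+\frac2d.$$
Substitute (7), (8), $K=d^3$ and $\Pr(E^c)=e^{-\Omega(d)}$. Since $4/\log2<6$, the lemma follows. ∎

### A.3 Proof of Theorem 1

**Distances.** Let $X$ consist of the labeled points, one independent test point from each class, and the $n$ unlabeled samples if these are used. With probability $1-O(d^{-2})$, the following hold.

1. Every component supplies a labeled point.
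2. Every $x\in X$ has $\|x_\perp\|^2\ge0.9d$.
3. Distinct points of $X$ from the same component have squared distance within $0.15\Delta^2$ of $2d$. Points from different components have squared distance at least $2d+0.65\Delta^2$.

Indeed, property 1 fails with probability at most $2Ke^{-n/K}$. For the others, use $\Pr[|\chi_r^2-r|>2\sqrt{ru}+2u]\le2e^{-u}$ [Laurent and Massart, 2000] with $u=10\log d$. This gives property 2 directly. Points from components $i,i'$ have squared distance
$$((i-i')\Delta+\xi)^2+2\chi^2_{d-1},\qquad\xi\sim N(0,2).$$
Except with probability $O(d^{-10})$, we have $|\xi|\le\Delta/10$ and $|2\chi^2_{d-1}-2d|\le13\sqrt{d\log d}\le0.13\Delta^2$. A union bound over $O(d^8)$ pairs gives property 3.

We work on this event. It suffices to show that $f^*$ has the correct sign at both test points. Sums over $x$ below range over $D_p\cup D_n$.

Since $\sigma\Delta^2/2\ge50\log d$, any weights $w_x\in[1/2,2]$ and either test point $x'$ satisfy
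$$\frac{y_{x'}}n\sum_xy_xw_xk(x,x')\ge\frac{e^{-\sigma(2d+0.15\Delta^2)}}{2n}-2e^{-\sigma(2d+0.65\Delta^2)}\ge\frac{e^{-2.5\sigma d}}{4n}.\tag{9}$$

**Smooth losses.** We show that the unlabeled term in $f^*$ is smaller than (9). Constants in $O(\cdot)$ may depend on $l$ and $\lambda$.

Put $\delta=e^{-1.5\sigma d}$. By property 3, $k(x,x')\le\delta$ for distinct points of $X$. For a labeled or test point $x$, Gaussian integration and property 2 give
$$\|k(x,\cdot)\|_{L^2(p)}^2\le(1+4\sigma)^{-\frac{d-1}2}e^{-\frac{2\sigma\|x_\perp\|^2}{1+4\sigma}}\le e^{-\frac{2\sigma(1.9d-1)}{1.1}}\le\delta^2.\tag{10}$$
For empirical $p$, the bound $\delta^2$ follows directly from $k(x,x')\le\delta$.

The gradient of (3) is
$$\nabla\mathcal L(f)=\lambda f-\frac1n\sum_xy_xA_f(x)k(x,\cdot)-\int B_f(u)k(u,\cdot)\,p(du),\tag{11}$$
where
$$\begin{aligned}
A_f(x)&=-\gamma\,\mathbb E\,l'(f(x)-f(x^n))-(1-\gamma)\,\mathbb E\,l'(f(x)-f(x^u)),&&x\in D_p,\\
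A_f(x)&=-\gamma\,\mathbb E\,l'(f(x^p)-f(x))-(1-\gamma)\,\mathbb E\,l'(f(x^u)-f(x)),&&x\in D_n,\\
B_f(u)&=(1-\gamma)\big(\mathbb E\,l'(f(x^p)-f(u))-\mathbb E\,l'(f(u)-f(x^n))\big).
\end{aligned}$$

Let $\alpha>0$ solve $\lambda n\alpha=-\gamma l'(2\alpha)-(1-\gamma)l'(\alpha)$. The right side is continuous, nonincreasing and equal to $a$ at $0$. So a solution exists, $\alpha\le a/(\lambda n)$, and $\lambda n\alpha=a-O(1/n)$.

Consider the estimates
$$\max_{x\in D_p\cup D_n}|f(x)-y_x\alpha|=O(\delta),\qquad\|f\|_{L^2(p)}=O(\delta).\tag{12}$$
Because $l'$ is Lipschitz, they imply
$$A_f(x)=\lambda n\alpha+O(\delta),\qquad\|B_f\|_{L^2(p)}=O(\delta).\tag{13}$$
For the second bound, both expectations in $B_f(u)$ equal $l'(\alpha)+O(\delta+|f(u)|)$, so their leading terms cancel.

The function $f_0=\alpha\sum_xy_xk(x,\cdot)$ satisfies (12), by (10), the bound $k(x,x')\le\delta$ and $n\alpha=O(1)$. Then (11) and (13) give $\|\nabla\mathcal L(f_0)\|_{\mathcal H}=O(\delta)$. By strong convexity,
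$$\|f^*-f_0\|_\infty\le\|f^*-f_0\|_{\mathcal H}=O(\delta).$$
Thus $f^*$ also satisfies (12) and (13). In particular, $A_{f^*}(x)/a\in[1/2,2]$.

Evaluate $\nabla\mathcal L(f^*)=0$ at a test point $x'$. By Cauchy–Schwarz, (10) and (13), the integral in (11) is $O(\delta^2)$. With (9), this gives
$$\lambda y_{x'}f^*(x')\ge\frac a{4n}e^{-2.5\sigma d}-O(e^{-3\sigma d})>0,$$
since $\sigma d\ge\sqrt{d\log d}$.

**Hinge-type losses.** Any $u\in\mathbb R^d$ is at distance at least $\sqrt{1.5d}/2$ from all but at most one labeled point. Since $e^{-3\sigma d/8}\le1/n$,
$$\sup_u\sum_xk(x,u)\le3.\tag{14}$$
Replace $l(w)$ in (3) by its affine minorant $l(0)-aw$. The unlabeled terms cancel, and the resulting objective is minimized by
$$\bar f=\frac a{\lambda n}\sum_xy_xk(x,\cdot).\tag{15}$$
By (14), $\|\bar f\|_\infty\le3a/(\lambda n)$. For large $d$, all score differences of $\bar f$ lie in the region where $l$ equals its minorant. Hence $f^*=\bar f$, and (9) gives the correct signs. ∎

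**The iterate in Remark 3.** Let $x_i^p,x_i^n$ be the labeled points drawn at step $i$, and let $\hat k_i$ be the RFF estimate of $k$ at that step, so $|\hat k_i|\le1$. Starting from $f_1=0$, induction gives
$$f_{t+1}=\frac1{\lambda t}\sum_{i\le t}\big(\hat k_i(x_i^p,\cdot)-\hat k_i(x_i^n,\cdot)\big).$$
Indeed, this function has score differences at most $4/\lambda\le1/2$, so all loss derivatives in the next step equal $-1$ and the unlabeled terms cancel. The iterate $h_{t+1}$ is the same sum with $k$ in place of $\hat k_i$. For $t\ge d^5$, Chernoff's bound shows that all labeled points are drawn between $t/(2n)$ and $2t/n$ times, except with probability $O(ne^{-d/8})$. Now apply (9).

### A.4 Proof of Theorem 2

**(a)** Let $q=q(\varepsilon)$ and $c=\varepsilon/(200\sqrt q)$. Independent uniform unit vectors satisfy
$$\Pr[|u\cdot v|>1/(2q)]\le2e^{-d/(8q^2)}.\tag{16}$$
Recall that $\log d\le\Gamma\le d^{1/4}$. By (16), Gaussian tail bounds and a union bound, with probability $1-o(1)$ we have
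$$\mu(\Omega)\le\frac1{2q},\qquad\frac{\sqrt d}2\le\|\omega_j\|\le2\sqrt d,\qquad|\omega_j\cdot e_1|\le2\sqrt{c\Gamma}\quad\text{for all }j.$$
This event does not depend on $s$. Put $s_0=6\sqrt{qc\Gamma/d}$.

If $s\ge s_0$, then $\|s\omega_j\|^2\ge9qc\Gamma\ge4q\log(2m)$, and Lemma 1 applies to $s\Omega$.

If $s<s_0$, then $\|s\omega_j\|\le12\sqrt{qc\Gamma}\le d$, and
$$\max_j|s\omega_j\cdot e_1|\le\frac{12\sqrt q\,c\Gamma}{\sqrt d}=\frac{12\sqrt q\,c}\Delta.$$
Lemma 2 gives $\mathrm{KS}(f)\le72\sqrt q\,c+Cd^{-1/2}\le\varepsilon$.

**(b)** Take $\sigma=1/(\Delta\sqrt d)$ and $s=\sqrt{2\sigma}$, so that $\sigma d=1/(\sigma\Delta^2)=\Gamma$. Let $\omega\sim N(0,2\sigma I_d)$, and let $G$ be the event
$$\pi\le\Delta\,\omega\cdot e_1\le\pi+\frac1{10K}.$$
On $G$ we have $0<\omega\cdot e_1\le4/\Delta$. Bounding the Gaussian density from below gives
$$\Pr(G)\ge\frac{e^{-4\Gamma}}{10K\Delta\sqrt{4\pi\sigma}}\ge\frac{e^{-4\Gamma}}{36K}.$$
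Define
$$F(x)=\mathbb E[\mathbf 1_G\cos(\omega\cdot x)]=e^{-\sigma\|x_\perp\|^2}\,\mathbb E[\mathbf 1_G\cos((\omega\cdot e_1)x_1)].$$

Let $x=i\Delta e_1+z$. With probability $1-O(d^{-2})$, both $|z_1|\le\Delta/5$ and $\|z\|^2\le2d$ hold. In that case $|(\omega\cdot e_1)x_1-\pi i|\le\frac15+\frac45=1$ on $G$. Since $\cos1>1/2$ and $K\le e^{3\Gamma}$,
$$(-1)^iF(x)\ge\tfrac12e^{-2\Gamma}\Pr(G)\ge e^{-9\Gamma}/72.$$

Let $f\in V(s\Omega)$ be the average of $\mathbf 1_G\cos(\omega\cdot x)$ over the $m$ frequencies in $s\Omega$. Then $f(x)$ has mean $F(x)$ and variance at most $1/m$. By Chebyshev's inequality, its sign is wrong with probability at most $72^2e^{18\Gamma}/m=O(d^{-2})$. Applying this to one test point from each class proves (b). ∎

### A.5 Proof of Theorem 3

Let $J=\lceil2/\varepsilon\rceil$, $q=q(\varepsilon/2)$ and $c=1/(32q^2)$. Adding frequencies only enlarges the span, so we may take $m=\lfloor e^{cd}\rfloor\le2^d$.

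Choose $0<r_-<r_+$ such that all $m$ frequency lengths lie in $[r_-,r_+]$ with probability at least $1-1/d$. The spectral density is rotation invariant, so (16) gives $\mu(\Omega)\le1/(2q)$ except with probability $e^{-d/(16q^2)}$.

Put $\Lambda=d^2r_+/r_-$. For $j=1,\dots,J$, let copy $j$ be the image of the mixture of Section 4, with any admissible $\Delta$, under
$$x\mapsto\Lambda^{-j}x+jd^5e_2.$$
Each class distribution gives equal weight to the $J$ copies. For the Gaussian kernel one can take $r_+/r_-=4$, so all scales are then polynomial in $d$ for fixed $\varepsilon$.

**(a)** The distance properties of Appendix A.3 hold within every copy, after rescaling, with probability $1-O(d^{-2})$. Property 1 now fails with probability at most $2JKe^{-d/J}$. With probability $1-O(d^{-2})$, sampled points from different copies are also at distance at least $d$.

On this event, a test point in copy $j$ has a labeled point of its own class within distance $r_j=\Lambda^{-j}\sqrt{2d+0.15\Delta^2}$. All labeled points of the other class are at distance at least $r_j'=\Lambda^{-j}\sqrt{2d+0.65\Delta^2}$. Any two labeled points are at least $\Lambda^{-J}$ apart.

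By rapid decay, all sufficiently large $s$ satisfy
$$\kappa(s\Lambda^{-J}/2)\le1/n,\qquad\kappa(sr_j)>n\,\kappa(sr_j')\quad(1\le j\le J).$$
The first inequality gives (14) for $k_s$, so $f^*$ is given by (15). The second shows that (15) has the correct sign at both test points.

**(b)** Work on the event that the length and coherence bounds above hold. On copy $j$, a function in $V(s\Omega)$ pulls back to a function in $V(s\Lambda^{-j}\Omega)$ on the original mixture.

- If $s\Lambda^{-j}r_-\ge d$, Lemma 1 bounds its KS value by $\varepsilon/2$, since $d^2\ge4q\log(2m)$.
- If $s\Lambda^{-j}r_+\le1/d$, Lemma 2 bounds its KS value by $6\Delta/d+Cd^{-1/2}\le\varepsilon/2$.

In the remaining case, $s\Lambda^{-j}$ lies in the open interval $(1/(dr_+),\,d/r_-)$. Its endpoints have ratio $\Lambda$, so this happens for at most one $j$. Averaging over the copies gives $\mathrm{KS}(f)\le\varepsilon/2+1/J\le\varepsilon$. ∎
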